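# Need-to-Know Heavy Hitters from a Single Secure Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants to find the items that occur at least $\tau$ times among $N$ items held by many data sources. The items come from a universe of size $n$, which may be exponentially large. The only cryptographic tool is one secure sum, treated as a black box. We give a polynomial-time protocol that reveals the heavy hitters and their counts, and statistically hides everything else. Sources that collude with the aggregator and hold $t$ items merely lower the threshold to $\tau-t$, which is unavoidable in this model. Each source submits two square matrices of order $m=N-\tau+1$, and the heavy hitters appear as generalized eigenvalues of the sum.

We also prove a lower bound for all statistically secure protocols in this model. With one item per source, $n\ge 5N^2$ and error $n^{-\Theta(1)}$, the optimal message length is $\Theta(m^2\log n)$ bits. Finally, consider reporting the items of frequency at least $\theta$ while hiding those of frequency at most $\theta/2$. With public coins, a large universe and many sources, the optimal length is $\tilde\Theta(1/\theta^2)$, whereas $\tilde O(1/\theta)$ is known to suffice without hiding.

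## 1 Introduction

Suppose that $k$ organizations let an untrusted aggregator watch for network addresses that recur across their logs. An address seen very often should be reported. An address seen only a few times may identify an individual, and the aggregator has no reason to learn it. The organizations are willing to send one message per reporting period, and some of them may be cooperating with the aggregator.

Chan, Li, Shi and Xu [7] studied heavy-hitter monitoring with an untrusted aggregator and put forward a *need-to-know* principle: the aggregator should see no more than the task requires. Their protocol adds up local summaries with a secure sum. This hides who contributed what, but the aggregator recovers the summed entry of *every* item [7, Theorem 2], even an item recorded by a single source.

A secure sum cannot compare a count with a threshold, so one might expect that hiding the light items requires interaction, a second server or much stronger cryptography. We show that one secure sum is enough, efficiently and against any coalition, and we determine how long the summands must be.

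### 1.1 Results and Contributions

Below, $\kappa$ is a statistical security parameter. Given the secure sum, no computational assumption is used.

**Exact Heavy Hitters with the Least Possible Leakage.** To encode an item $x$, viewed as an element of a finite field, a node draws random vectors $u,v$ of length $m=N-\tau+1$ and submits
$$(uv^{\mathsf T},\; x\,uv^{\mathsf T}).$$
If the sum is $(A,B)$, the heavy hitters are the roots of $\det(zA-B)$ that lie in the universe. The main work is to show that the pair $(A,B)$ carries essentially no other information, and that the same holds for every partial sum (Theorem 1). A message has $O(m^2(\kappa+\log nN))$ bits.

**A Matching Lower Bound.** With one item per node, $n\ge5N$ and $\kappa\ge6$, every one-sum protocol with these guarantees needs $\Omega(m^2\min\{\kappa,\log(n/N)\})$ bits (Corollary 2). This holds for any group and any encoders, efficient or not. Our protocol is therefore optimal up to a constant factor when $n\ge5N^2$ and $\kappa=\Theta(\log n)$. The bound does not cover encodings that are only computationally hiding.

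**The Price of Hiding Light Items.** Suppose we allow a gap between the frequency $\theta$ that must be reported and the frequency $\theta-\lambda$ that must be hidden, where $\lambda\le\theta/2$. With public coins, $\tilde O(\theta^2/\lambda^4)$ bits suffice, whatever the number of nodes and the amount of data (Theorem 3). For a large universe and many nodes, $\Omega(1/(\theta\lambda))$ bits are necessary even if nobody colludes. At $\lambda=\theta/2$ the bounds agree up to factors polynomial in $\kappa$ and $\log(n/\theta)$. Thus statistical hiding squares the $\tilde O(1/\theta)$ cost of linear sketches [9]. This protocol also combines with differentially private sliding-window monitoring (Corollary 1).

**Over-Threshold Set Intersection.** Suppose each node holds a set, and the goal is to find the items that lie in at least $\tau$ sets, together with their holders. We give a polynomial-time one-sum protocol with perfect privacy, in which each colluding node lowers the threshold by only one (Theorem 2).

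### 1.2 Related Work

**Private Heavy Hitters.** Lebeda and Tětek [14] reduced the noise in the private summaries of [7]. Gascón *et al.* [9] studied the communication needed to recover heavy hitters from summed sketches, with no requirement that light items be hidden. Poplar [6] uses two non-colluding, interacting servers and leaks counts of prefixes. STAR [8] uses a separate randomness server and reveals which reports carry the same item. These two systems have much shorter messages than ours, under different assumptions.

**Computing with One Sum.** Our exact protocols are *robust additive randomized encodings* in the sense of Halevi, Ishai, Kushilevitz and Rabin [11]. The leakage they allow is the *residual function* of non-interactive secure computation [3]. The closest earlier construction is the encoding of a capped sum by the rank of a random matrix in [11], and we borrow its use of rank. Applying it to each item separately costs $\Omega(n)$. The general robust encodings of [5, 11] rely on obfuscation. Bitansky *et al.* [4] give statistical encodings of all functions for an evaluator that colludes with no input holder. We know of no earlier polynomial-size statistical encoding of heavy hitters over an exponential universe that withstands arbitrary coalitions.

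**Over-Threshold Set Intersection.** Kissner and Song [12] introduced this problem. We follow them in representing a set by random multiples of a polynomial. Their protocol needs a number of rounds linear in $k$. The protocol of Arpaci, Boutaba and Kerschbaum [1] takes time $O(\tau^2\beta\binom k\tau)$ for sets of size $\beta$, and its non-interactive version assumes a non-colluding aggregator. Their aggregator learns only the holders, whereas ours also learns the items.

**Related Techniques.** How invariant factors interlace on passing to a submatrix is classical [16]. Our analysis is a distributional counterpart, and it uses random projections in the manner of Wiedemann [17]. The decoder in Section 3.3 uses the idea of Metzner and Kapturowski [15]. Our lower bound adds up contributions of disjoint groups of inputs, as does the Nečiporuk-style bound of Ball *et al.* [2]. Their bound concerns the total length of separate messages, while ours concerns a single sum.

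## 2 Preliminaries

### 2.1 Notations and Conventions

We write $[k]=\{1,\dots,k\}$ and $y_+=\max\{y,0\}$, and $\log$ has base 2. The notation $\tilde O$ hides factors polynomial in $\kappa$ and in logarithms of the other parameters. Two distributions are *$\delta$-close* if their statistical distance is at most $\delta$.

The universe $\mathcal U$ has $n$ items. We identify it with an efficiently recognizable subset of a field $\mathbb F$ of size $q$. Whenever we require a lower bound on $q$, we take the least power of two that meets it. Determinants of polynomial matrices and roots of polynomials over $\mathbb F$ can be computed in expected polynomial time [10]. We use the following standard estimates.

**Fact 1.** *A uniform matrix over $\mathbb F$ fails to have full rank with probability at most $2/q$. A uniform monic polynomial of any fixed degree vanishes at a given point of $\mathbb F$ with probability at most $1/q$, and fails to be squarefree with probability at most $1/q$.*

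### 2.2 Problem Setup

There are $k$ nodes. Each holds a publicly known number of items, for example the last $W$ items of its stream. The total number is $N$. For a multiset $\mathcal W$ and an integer $\tau$, define
$$\mathsf{Heavy}_\tau(\mathcal W)=\{(x,\mathsf{count}_x(\mathcal W)) : \mathsf{count}_x(\mathcal W)\ge\max\{\tau,1\}\}.$$

**Definition 1 (One-Sum Protocol).** *Each node maps its input to an element of a finite abelian group $G$, using independent private coins. The aggregator applies a decoder to the sum of these elements. All parties may also read a public random string $\omega$. The* length *of the protocol is $\log|G|$.*

A *coalition* consists of the aggregator and a set $T$ of nodes. The remaining nodes form the honest set $H$. The coalition's *view* is $\omega$ together with the sum of the honest nodes' elements. The inputs and $T$ are fixed before $\omega$ is drawn. The protocols of Section 3 use no public coins.

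**Realizing the Sum.** One standard method uses pairwise masks [13]. Each pair of nodes shares a uniform element of $G$, which one adds and the other subtracts. Once the masks known to the coalition are removed, the honest messages are uniform subject to their sum, so they reveal only the view. With pseudorandom masks, one setup serves all reporting periods, and security becomes computational.

### 2.3 Defining Privacy and Utility

**Definition 2 (Obliviousness).** *A protocol is* $\delta$-oblivious *with a given leakage if, for every coalition, there is a simulator that receives only the leakage and, for all inputs, produces an output $\delta$-close to the view.*

Some leakage is forced. A coalition holding $t$ items can set all of them to $x$, add their encodings to its view, and run the decoder. It then learns the honest count of $x$ whenever that count is at least $\tau-t$. It can do this for any $x$. We allow exactly this information.

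**Definition 3 (Need-to-Know Protocol).** *A one-sum protocol is* need-to-know *for threshold $\tau$ with error $\delta$ if the following hold.*

1. *Utility: on every input $\mathcal W$, it outputs $\mathsf{Heavy}_\tau(\mathcal W)$ with probability at least $1-\delta$.*
2. *Privacy: it is $\delta$-oblivious with leakage $\mathsf{Heavy}_{\tau-t}(\mathcal W_H)$, where $\mathcal W_H$ is the multiset of honest items and $t=N-|\mathcal W_H|$.*

Utility assumes that all nodes follow the protocol. Privacy does not depend on what the coalition submits.

## 3 Achieving Need-to-Know Privacy

### 3.1 Roadmap

The analysis of the main protocol has three steps.

1. **The sum is a corner of a random matrix.** Place the $h$ honest items on the diagonal of a matrix $X$. The view amounts to the top-left $m\times m$ corner of a random conjugate of $X$.
2. **Deleting a row and a column erases the simple eigenvalues.** Every multiplicity drops by one, and the rest of the characteristic polynomial is replaced by a uniformly random polynomial.
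3. **Only heavy items survive.** After $h-m$ deletions, no trace remains of an item that occurred at most $h-m$ times.

### 3.2 The Matrix Pencil Protocol

**Theorem 1.** *For all $2\le\tau\le N$ and $\kappa\ge1$, there is a need-to-know protocol with error $2^{-\kappa}$ and length $O(m^2(\kappa+\log nN))$, where $m=N-\tau+1$. Encoding takes $O(m^2)$ field operations per item. Decoding takes expected time polynomial in $m$, $\kappa$ and $\log nN$.*

**Scheme Description.** We call the protocol NKH-MP (*Need-to-Know Heavy-hitter, Matrix Pencil*). Let $q\ge2^\kappa(2N^2+n)$.

> **Algorithm 1: NKH-MP**
>
> *Each node.* For each item $x$ held, draw fresh uniform $u,v\in\mathbb F^m$ and form $\mathsf{Enc}(x)=(uv^{\mathsf T},xuv^{\mathsf T})$. Submit the sum of these pairs.
>
> *Aggregator.* Let $(A,B)$ be the total. If $A$ is singular, fail. Otherwise, for each root $x\in\mathcal U$ of $\det(zA-B)$, output $(x,\,j+\tau-1)$, where $j$ is the multiplicity of the root.

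Let $\Phi$ be a monic polynomial of degree at most $d$ that splits over $\mathbb F$. Define a distribution $\mathcal Q_d(\Phi)$ on $d\times d$ matrices as follows. Draw a uniform monic polynomial $g$ of degree $d-\deg\Phi$. Form the direct sum of the diagonal matrix of the roots of $\Phi$, with multiplicity, and the companion matrix of $g$. Conjugate it by a uniform invertible matrix. The result has characteristic polynomial $\Phi g$.

The next lemma is the main technical result. It is proved in Appendix A.

**Lemma 1 (Distribution of a Sum).** *Let $x_1,\dots,x_h\in\mathbb F$, where $h=m+c$ and $c\ge1$. Let $s_x$ be the number of occurrences of $x$ among them, and put*
$$\Phi_c(z)=\prod_x(z-x)^{(s_x-c)_+}.$$
*Then $\sum_i\mathsf{Enc}(x_i)$ is $(2h^2/q)$-close to $(A,AC)$, where $A$ is a uniform invertible matrix and $C\sim\mathcal Q_m(\Phi_c)$ is independent of $A$.*

*Proof of Theorem 1.* For utility, apply Lemma 1 with $h=N$ and $c=\tau-1$. In the ideal distribution, $\det(zA-B)=\det(A)\,\Phi_c(z)g(z)$. The decoder is correct unless $g$ has a root in $\mathcal U$, which has probability at most $n/q$. The total error is at most $(2N^2+n)/q\le2^{-\kappa}$.

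For privacy, let the coalition hold $t$ items. If $t\le\tau-2$, apply Lemma 1 to the honest items, with $c=\tau-t-1\ge1$. The polynomial $\Phi_c$ is determined by $\mathsf{Heavy}_{\tau-t}(\mathcal W_H)$, so the simulator can sample $(A,AC)$. If $t\ge\tau-1$, the leakage is the entire multiset $\mathcal W_H$. All items are encoded by the same rule, so the simulator reproduces the view exactly.

The cost bounds follow from the description. □

### 3.3 Nodes That Hold Sets

Now let node $i$ hold a set $S_i\subseteq\mathcal U$ of size at most $\beta$. Under NKH-MP, a colluding node could lower the threshold by $\beta$, although it can legitimately add only one to each count. A simpler but longer encoding avoids this when the holders of the heavy items are to be reported.

**Theorem 2.** *Let $2\le\tau\le k$, $\beta\ge1$ and $m=k-\tau+1$. There is a one-sum protocol of length $O(m^2k\beta(\kappa+\log nk))$, running in expected time polynomial in $k,\beta,\kappa$ and $\log n$, with the following properties.*

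1. *With probability at least $1-2^{-\kappa}$, it outputs exactly the items that lie in at least $\tau$ sets, each with its set of holders.*
2. *It is $0$-oblivious. The leakage to a coalition of $t$ nodes consists of the items with at least $\max\{\tau-t,1\}$ honest holders, together with those holders.*

*Proof.* We may assume $\beta\le n$. Let $D=k\beta$ and $q\ge2^{\kappa+1}(n+D)$. Fix public Vandermonde vectors $v_1,\dots,v_k\in\mathbb F^m$, any $m$ of which are independent. Node $i$ draws a vector $\rho_i(z)$ of $m$ independent polynomials, each uniform among those of degree less than $D$ that vanish on $S_i$. It submits $\rho_i(z)v_i^{\mathsf T}$.

*Privacy.* If $t\ge\tau-1$, the leakage determines all honest inputs. Otherwise, let $Y(z)$ be the honest sum, and choose a set $E\subseteq\mathbb F$ of $D$ points containing every honest set. Evaluation on $E$ is a linear bijection on polynomials of degree less than $D$. Hence the matrices $Y(x)$, $x\in E$, are independent. The rows of $Y(x)$ are independent and uniform in
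$$V_x=\mathrm{span}\{v_i: i\in H,\ x\notin S_i\}.$$
We have $V_x=\mathbb F^m$ unless $x$ has at least $|H|-m+1=\tau-t$ honest holders. So $Y$ is uniform among the matrix polynomials of degree less than $D$ whose rows at each leaked item $x$ lie in $V_x$. This distribution is determined by the leakage.

*Utility.* Now let $Y$ be the total sum, and fix any $x\in\mathbb F$. Since $\beta<D$, the vectors $\rho_i(x)$ of the nodes not holding $x$ are independent and uniform.

If $x$ has fewer than $\tau$ holders, there are at least $m$ such nodes. Then $Y(x)$ is uniform, and it is singular with probability at most $2/q$.

Otherwise there are at most $m-1$ such nodes, and $Y(x)$ is singular. Except with probability $2/q$, its row space is the span of their vectors $v_i$. That span contains no other $v_j$, so it identifies the holders.

The decoder finds the roots of $\det Y(z)$ in $\mathcal U$ and reads off the holders from the row spaces. Take a union bound over $\mathcal U$ and over one point outside $\mathcal U$, which ensures $\det Y\not\equiv0$. The error is at most $2(n+1)/q\le2^{-\kappa}$. □

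## 4 Continual Monitoring with Short Messages

### 4.1 Approximate Heavy Hitters

Let node $i$ hold a vector $p_i\in[0,1]^{\mathcal U}$ with sum at most 1, such as the item frequencies in its window. Put $p=\frac1k\sum_ip_i$ and $p^H=\frac1k\sum_{i\in H}p_i$. Fix $0<\theta<1$ and $0<\lambda\le\theta/2$. An item $x$ is *exposed* to a coalition $T$ if
$$p^H(x)+|T|/k>\theta-\lambda .$$

**Theorem 3.** *There is a public-coin one-sum protocol of length $\tilde O(\theta^2/\lambda^4)$, independent of $k$, with the following properties.*

1. *With probability at least $1-2^{-\kappa}$, it reports every $x$ with $p(x)\ge\theta$ and no $x$ with $p(x)\le\theta-\lambda$.*
2. *It is $2^{-\kappa}$-oblivious. The leakage consists of the exposed items $x$ and their values $(p_i(x))_{i\in H}$.*

**Scheme Description.** We call this protocol NKH-S (*Sampling*). Set
$$N=\lceil48\theta(\kappa+3+\ln n)/\lambda^2\rceil,\qquad \tau=\lceil(\theta-\lambda/2)N\rceil .$$
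The public coins assign each of $N$ *slots* to an independent uniform node. For each of its slots, node $i$ draws item $x$ with probability $p_i(x)$. With the remaining probability it draws a *dummy*, which is a uniform element of $\mathbb F\setminus\mathcal U$. The nodes run NKH-MP on these samples with security parameter $\kappa+2$. A node with no slot submits zero. The analysis is in Appendix C.

*Remark 1.* Because the assignment is public, the view may say something about which nodes hold an exposed item. If a trusted setup instead tells each node only its own slots, the simulator needs just the totals $p^H(x)$ of the exposed items. Appendix C covers this variant too.

### 4.2 Adding Differential Privacy over a Sliding Window

Suppose each node receives one item per time step. We use the following result of Chan *et al.* [7, Lemma 3]. Their mechanism $\mathsf{PCC}(\epsilon,\lambda)$ maintains a sequence of sparse vectors $\mathcal P$ that is $\epsilon$-differentially private with respect to changing one item of the stream. Suppose the window size satisfies
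$$W\ge\Theta\!\left(\tfrac{1}{\epsilon\lambda^2}\log^2\tfrac1\lambda\cdot\log\big(\tfrac{kn}{\delta}\log\tfrac1\lambda\big)\right).\tag{1}$$
Then at any given time, with probability at least $1-\delta/k$, the current vector gives every count in the window to within $\lambda W$.

At each reporting time, node $i$ sets $p_i(x)=(\mathcal P(x)/W-\lambda)_+$, rescaled if the sum exceeds 1. The nodes then run NKH-S with parameters $(\theta-2\lambda,\lambda)$ and fresh coins.

**Corollary 1.** *Suppose that $\lambda\le\theta/4$ and (1) holds.*

1. *Each node's transcript is $\epsilon$-differentially private, and each report costs it $\tilde O(\theta^2/\lambda^4)$ bits.*
2. *With probability at least $1-\delta-2^{-\kappa}$, a given report contains every item of frequency at least $\theta$ in the union of the windows, and none of frequency at most $\theta-3\lambda$.*
3. *A coalition's view over $L$ reports can be simulated to within $L2^{-\kappa}$ from the exposed items and their sanitized values $p_i(x)$ at those times.*

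*Proof.* The transcript is a randomized function of the output of PCC, so it is differentially private. With probability at least $1-\delta$, all $k$ vectors are accurate. In that case no rescaling occurs, and each $p_i(x)$ underestimates the true local frequency by between $0$ and $2\lambda$. The remaining claims follow from Theorem 3, applied to each report after conditioning on the outputs of PCC. □

## 5 The Cost of Hiding Light Items

Consider an input with many items just below the threshold. If one node's encoding is left out of the sum, all these items can be found, by trying each candidate in that node's place. If the encoding is included, they must all be hidden. So this encoding erases a great deal of information, and to do so it must contribute as much entropy to the sum. Contributions of different nodes add up.

**Theorem 4.** *Let each of $k$ nodes hold one item. Let $a,b\ge1$ and $t\ge0$ be integers with $\tau=a+b+t\le k$. Suppose a one-sum protocol, possibly with public coins, satisfies the following.*

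1. *On every input, with probability at least $1-\delta$, it reports every item of count at least $\tau$ and none of count at most $\tau-a$.*
2. *For some coalition of $t$ nodes, any two honest inputs in which all counts are at most $a$ give $\delta$-close views.*

*Put $r=\lfloor\frac{k-t}{2a}\rfloor$ and $r'=\lfloor\frac{k-t}{2b}\rfloor$. Then for every integer $w\ge2$ with $w\delta\le1/16$ and $r(w+3)\le n$, the length is at least $\frac13rr'\log w$.*

The proof is in Appendix B.

**Corollary 2.** *Let each of $k$ nodes hold one item, let $n\ge5k$ and $\kappa\ge6$, and put $\ell=\min\{\kappa,\log(n/k)\}$.*

1. *For $2\le\tau\le k$, a need-to-know protocol with error $2^{-\kappa}$ has length $\Omega((k-\tau+1)^2\ell)$.*
2. *For $2\le\tau\le k/2$, its length is $\Omega(k^2\ell/\tau)$ even if privacy is required only against the aggregator alone.*
3. *If $\theta\le1/2$ and $\theta k,\lambda k$ are integers, a protocol with properties 1 and 2 of Theorem 3 has length $\Omega(\ell/(\theta\lambda))$. This also needs privacy only against the aggregator alone.*

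*Proof.* Inputs with equal leakage have $2^{1-\kappa}$-close views. Apply Theorem 4 with $\delta=2^{1-\kappa}$ and $w=\min\{\lfloor n/k\rfloor-3,\lfloor2^{\kappa-5}\rfloor\}$, so that $\log w=\Omega(\ell)$. For the three parts, take $(a,b,t)$ to be $(1,1,\tau-2)$, $(\tau-1,1,0)$ and $((\theta-\lambda)k,\lambda k,0)$, respectively. □

## 6 Conclusion

One secure sum suffices to report heavy hitters and their counts in polynomial time, while revealing to any coalition only what the model forces. In the parameter ranges stated above, statistical hiding has a quadratic cost, both for exact thresholds and for a constant-factor gap. Our bounds do not match for exact thresholds with small coalitions, or for gaps $\lambda\ll\theta$. We also do not know whether the length in Theorem 2 is optimal.

## A Proofs for NKH-MP

We begin with two observations.

**Claim 1.** *If $P$ is uniform in $GL_d(\mathbb F)$, then the first $j$ rows of $P$ and the first $j$ columns of $P^{-1}$ form a uniform pair $(L,R)$ subject to $LR=I_j$.*

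*Proof.* For any such pair, $\mathbb F^d=\mathrm{im}\,R\oplus\ker L$. The matrices $P$ that produce it are those for which $P^{-1}$ consists of $R$ followed by a basis of $\ker L$. Their number does not depend on the pair. □

**Claim 2.** *A top-left corner of a uniformly random conjugate of a matrix has a conjugation-invariant distribution. The statistical distance between two conjugation-invariant distributions equals that between their similarity classes.*

*Proof.* Conjugating the whole matrix by $P'\oplus I$ conjugates the corner by $P'$. A conjugation-invariant distribution is uniform on each similarity class. □

Let $\Phi$ be monic and split over $\mathbb F$. We say that a matrix has *type* $\Phi$ if its minimal polynomial $\mu$ is squarefree and its characteristic polynomial is $\Phi\mu$. Over a finite field, $\mu$ is squarefree exactly when the matrix is diagonalizable over the algebraic closure $\overline{\mathbb F}$. Let $\Phi^-$ be $\Phi$ with the multiplicity of each root lowered by one.

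**Lemma 2 (One Deletion).** *Let $C$ be a $d\times d$ matrix of type $\Phi$, where $d\ge2$. Let $C'$ be obtained from a uniformly random conjugate of $C$ by deleting the last row and column. Then $C'$ is $\frac{d+1}{q}$-close to $\mathcal Q_{d-1}(\Phi)$. Moreover, $C'$ has type $\Phi^-$ except with probability $\frac{d+1}q$.*

*Proof.* Let $\mu$ be the minimal polynomial of $C$, and let $e=\deg\mu=d-\deg\Phi$. Write the conjugate as $PCP^{-1}$. Let $\xi^{\mathsf T}$ be the last row of $P$ and $\eta$ the last column of $P^{-1}$. By Claim 1 and symmetry, $\eta$ is a uniform nonzero vector, and given $\eta$, the vector $\xi$ is uniform subject to $\xi^{\mathsf T}\eta=1$.

*The characteristic polynomial.* Cramer's rule for the last diagonal entry of $(zI-PCP^{-1})^{-1}$ gives
$$\det(zI-C')=\Phi(z)\,\mu(z)\,\xi^{\mathsf T}(zI-C)^{-1}\eta .$$
Write $\frac{\mu(z)-\mu(y)}{z-y}=\sum_{j=0}^{e-1}\mu_j(z)y^j$, where $\mu_j$ is monic of degree $e-1-j$. Since $\mu(C)=0$, we have $\mu(z)(zI-C)^{-1}=\sum_j\mu_j(z)C^j$. Therefore
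$$\det(zI-C')=\Phi(z)g(z),\qquad g(z)=\mu_0(z)+\sum_{j=1}^{e-1}(\xi^{\mathsf T}C^j\eta)\,\mu_j(z).$$

*The factor $g$ is nearly uniform.* Suppose $\eta,C\eta,\dots,C^{e-1}\eta$ are linearly independent. Given such an $\eta$, the values $\xi^{\mathsf T}C^j\eta$ for $1\le j<e$ are independent and uniform. The polynomials $\mu_1,\dots,\mu_{e-1}$ form a basis of those of degree less than $e-1$. So $g$ is a uniform monic polynomial of degree $e-1$.

If the vectors are dependent, a proper divisor of $\mu$ annihilates $\eta$. Then $(\mu/\pi)(C)\eta=0$ for one of the at most $e$ irreducible factors $\pi$ of $\mu$. Each of these conditions defines a proper subspace, so dependence has probability at most $e/q$.

We can thus couple $g$ with an exactly uniform monic polynomial $g^*$ of degree $e-1$ so that they differ with probability at most $e/q$. Let $\mathcal E$ be the event that $g=g^*$ and that $g^*$ is squarefree and coprime to $\Phi$. By Fact 1,
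$$\Pr[\text{not }\mathcal E]\le(e+1+\deg\Phi)/q=(d+1)/q .$$

*The similarity class.* Assume $\mathcal E$, and let $x$ be a root of $\Phi$ of multiplicity $s$. Then $x$ is an eigenvalue of $C$ of multiplicity $s+1$, so $C-xI$ has rank $d-s-1$. The matrix $C'-xI$ is a submatrix of a conjugate of $C-xI$, so its nullity is at least $(d-1)-(d-s-1)=s$. This equals the multiplicity of $x$ in $\Phi g$. All other roots of $\Phi g$ are simple. Hence $C'$ is diagonalizable over $\overline{\mathbb F}$ and has type $\Phi^-$.

The sample of $\mathcal Q_{d-1}(\Phi)$ built from $g^*$ is also diagonalizable over $\overline{\mathbb F}$, with the same characteristic polynomial. The two matrices are therefore similar over $\overline{\mathbb F}$, and hence over $\mathbb F$. Claim 2 completes the proof. □

**Proof of Lemma 1.** Let $X=\mathrm{diag}(x_1,\dots,x_h)$. The sum is
$$(A,B)=(UV^{\mathsf T},\,UXV^{\mathsf T}),$$
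where $U,V$ are independent uniform $m\times h$ matrices. When $U$ has full rank, $A$ is uniform. By Fact 1, $A$ is singular with probability at most $4/q$.

Condition on $A$ being invertible, and set $L=A^{-1}U$ and $R=V^{\mathsf T}$. The map $(U,V)\mapsto(A,L,R)$ is a bijection onto $GL_m(\mathbb F)\times\{(L,R):LR=I_m\}$, and $B=A\cdot LXR$. So $A$ is uniform and independent of $LXR$. By Claim 1, $LXR$ is distributed as the top-left $m\times m$ corner of a uniformly random conjugate of $X$.

Let $M_j$ be the top-left corner of order $h-j$ of that conjugate. The matrix $M_0$ has type $\Phi_1$, and $\Phi_j^-=\Phi_{j+1}$ for every $j$. By Claim 2, $M_j$ is uniform on its similarity class once that class is given. So Lemma 2 applies to each deletion, conditionally on the class.

By induction, $M_{c-1}$ has type $\Phi_c$ except with probability $(c-1)(h+1)/q$. One more application shows that $M_c$ is $\frac{c(h+1)}q$-close to $\mathcal Q_m(\Phi_c)$. Since $1\le c\le h-1$, the total distance is at most
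$$\frac{c(h+1)+4}{q}\le\frac{h^2+3}{q}\le\frac{2h^2}{q}. \qquad\square$$

## B Proofs for the Lower Bound

We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $h_2$ for the binary entropy function.

**Lemma 3 (Erasure Costs Entropy).** *Let $Y_0,\dots,Y_{r'}$ take values in a finite abelian group $G$, let $Z$ have finite range, and put $S=\sum_lY_l$. If $(Z,Y_0),Y_1,\dots,Y_{r'}$ are mutually independent, then*
$$\log|G|\ge\sum_{l=1}^{r'}\big(\mathsf I(Z;S-Y_l)-\mathsf I(Z;S)\big).$$

*Proof.* For $l\ge1$, the variable $Y_l$ is independent of $(Z,S-Y_l)$. Hence
$$\begin{aligned}\mathsf I(Y_l;S\mid Z)&=\mathsf H(S\mid Z)-\mathsf H(S-Y_l\mid Z)\\&=\big[\mathsf H(S)-\mathsf H(S-Y_l)\big]+\mathsf I(Z;S-Y_l)-\mathsf I(Z;S).\end{aligned}$$
The bracket is nonnegative, because $\mathsf H(S)\ge\mathsf H(S\mid Y_l)=\mathsf H(S-Y_l)$. Since $Y_1,\dots,Y_{r'}$ are independent given $Z$,
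$$\sum_{l=1}^{r'}\mathsf I(Y_l;S\mid Z)\le\mathsf I(Y_1,\dots,Y_{r'};S\mid Z)\le\log|G|. \qquad\square$$

**Proof of Theorem 4.** We may assume $r,r'\ge1$.

*The input.* Choose $r$ disjoint blocks of $w$ items each, and $r+2$ further *filler* items. This is possible because $r(w+3)\le n$. Let $Z=(Z_1,\dots,Z_r)$ consist of an independent uniform item from each block. Give each $Z_j$ to $a$ honest nodes.

Fewer than $a(r+2)$ honest nodes remain. Give them fixed fillers, using each filler at most $a$ times. Since $ra+r'b\le k-t$, we can choose $r'$ disjoint groups of $b$ nodes among them. Let $Y_l$ be the sum submitted by group $l$, let $Y_0$ be the sum submitted by the other honest nodes, and let $S$ be the honest total. For each fixed $\omega$, the hypothesis of Lemma 3 holds.

*Without one group, the sum reveals $Z$.* The sum $S-Y_l$ omits $b+t=\tau-a$ nodes. Given $(\omega,S-Y_l)$ and a candidate $x$ in block $j$, encode $x$ on behalf of all the omitted nodes, add these encodings, and decode. The count of $x$ in this execution is $\tau$ if $x=Z_j$ and $\tau-a$ otherwise. By property 1, trying all $w$ candidates recovers $Z_j$ except with probability $w\delta\le1/16$. As $h_2(1/16)<0.34$, Fano's inequality for each $Z_j$ gives
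$$\mathsf I(Z;S-Y_l\mid\omega)\ge r\left(\tfrac{15}{16}\log w-0.34\right).$$

*With all groups, the sum hides $Z$.* All honest counts are at most $a$. By property 2, the joint distribution of $Z$ and the view $(\omega,S)$ is $\delta$-close to the product of its marginals. Coupling optimally for each value of the view gives a variable $Z'$ that is distributed as $Z$, is independent of the view, and satisfies $\Pr[Z'\ne Z]\le\delta\le1/32$. Then
$$\mathsf H(Z)=\mathsf H(Z'\mid\omega,S)\le\mathsf H(Z\mid\omega,S)+\mathsf H(Z'\mid Z).$$
As $h_2(1/32)<0.21$, Fano's inequality gives
$$\mathsf I(Z;S\mid\omega)\le\mathsf H(Z'\mid Z)\le0.21+\tfrac{r}{32}\log w .$$

Since $r\ge1$ and $\log w\ge1$, the difference between the two bounds is at least $(\frac{29}{32}-0.55)\,r\log w\ge\frac13r\log w$. Averaging Lemma 3 over $\omega$ proves the theorem. □

## C Proofs for NKH-S

**Proof of Theorem 3.** The length is at most $2N^2\log q=\tilde O(\theta^2/\lambda^4)$. Our choice of $N$ gives $\lambda N/4\ge2$, so $(\theta-3\lambda/4)N\le\tau-2$ and $2\le\tau\le N$.

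Let $J$ be binomial with $N$ trials and success probability $\alpha$. Chernoff bounds give
$$\Pr[J>\tau-2]\le e^{-\lambda^2N/(48\theta)}\quad\text{if }\alpha\le\theta-\lambda,$$
$$\Pr[J<\tau]\le e^{-\lambda^2N/(8\theta)}\quad\text{if }\alpha\ge\theta .$$
Both probabilities are at most $2^{-\kappa}/(8n)$.

**Utility.** The number of samples equal to $x$ is binomial with $\alpha=p(x)$. Except with probability $2^{-\kappa}/8$, every item with $p(x)\ge\theta$ reaches the threshold $\tau$, and no item with $p(x)\le\theta-\lambda$ does. Lemma 1 allows arbitrary field elements, so the utility proof of Theorem 1 applies in the presence of dummies. Decoding therefore adds an error of at most $2^{-\kappa}/4$.

**Privacy Guarantee.** If every item is exposed, the simulator knows all honest inputs and runs the protocol. So assume that some item is not exposed.

Let $t$ be the number of slots assigned to the coalition, and let $s_x$ be the number of honest samples equal to $x$. Then $t+s_x$ is binomial with $\alpha=|T|/k+p^H(x)$. Except with probability $2^{-\kappa}/8$, we have $t+s_x\le\tau-2$ for every unexposed $x$. In that case $c=\tau-t-1\ge1$, and $s_x<c$ for all these items.

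The dummies are distinct except with probability $N^2/(q-n)\le2^{-\kappa}/8$. When both events hold, neither dummies nor unexposed items contribute to $\Phi_c$.

The simulator draws the assignment of slots. For each honest slot, it uses the leakage to draw either an exposed item or the symbol "other", with the correct probabilities. If $c\ge1$, it computes $\Phi_c$ from the exposed items and outputs the assignment together with a sample of the ideal distribution in Lemma 1. Otherwise it outputs anything. The distance from the real view is at most
$$2^{-\kappa}/8+2^{-\kappa}/8+2N^2/q<2^{-\kappa}.$$

Finally, in the variant of Remark 1 the coalition sees only which slots are its own. Given this, the honest samples are independent, and each equals $x$ with probability $p^H(x)\,k/|H|$. The same simulator then needs only the totals $p^H(x)$ of the exposed items. □
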